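# The label complexity of misspecified logistic regression with log-concave inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active learner chooses which inputs to label, in the hope of needing fewer labels than random sampling. We determine how many labels it needs for binary logistic regression without intercept, when the labels are arbitrary and the inputs follow an isotropic log-concave distribution on $\mathbb R^d$ (or, more generally, a distribution with well-behaved planar marginals). Let $L^*$ be the best log-loss in the model, with no constraint on the norm of the parameter. For small $\delta\le\varepsilon$, reaching log-loss $(1+\varepsilon)L^*+\delta$ with probability $9/10$ takes

$$\Theta\Big(\frac d\varepsilon+d\log\frac1\delta+\log^3\frac1\delta\Big)$$

labels in the worst case. Random sampling needs $\Omega(d/\delta)$ labels. Every method that returns a member of the model, including weighted maximum likelihood with any sampling distributions and weights, needs $\Omega(1/\delta^2)$. The optimal number is attained by a one-pass algorithm whose predictor leaves the model by shrinking and clipping its log-odds. For large budgets $n$, its excess loss is $O(L^*d/n)$, whereas random sampling cannot guarantee better than order $d/n$.

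## 1 Introduction

Active learning is useful only if it reaches a given performance with fewer labels than random sampling. This is hard to guarantee when the model is wrong, because labels collected near the decision boundary then say little about the rest of the input space. Bach [1] asked for strategies that can be trusted to beat random sampling without unverifiable assumptions, and analyzed weighted maximum likelihood for misspecified generalized linear models through asymptotic expansions. This line of work, which includes [2, 3, 4], optimizes the constant in front of a $1/n$ rate. It leaves open how many labels are needed, and how large a saving can be guaranteed.

For least squares, $O(d/\varepsilon)$ labels give a loss within a factor $1+\varepsilon$ of the best, whatever the labels are [5]. For logistic regression, the finite-sample guarantees of [6, 7, 8] assume a correct model. Mussmann and Liang [9] observed that the savings of uncertainty sampling are inversely proportional to the final error rate. They proved this asymptotically, under a calibration assumption and a form of correct specification near the boundary. Without such assumptions, Hanneke and Yang [10] showed that active learning with a convex loss is often no better than random sampling, if the output must belong to the model.

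We settle the question, up to constant factors and at fixed confidence, for binary logistic regression without intercept. Our only distributional assumption concerns the inputs, and holds for all isotropic log-concave distributions (Section 2). Section 3 describes the sampling protocol. Section 4 gives matching upper and lower bounds: for a fixed relative accuracy, active learning saves exponentially many labels under arbitrary misspecification, but only if the predictor may leave the model. Section 5 presents the algorithm. All proofs are in the appendix.

## 2 Logistic regression

We consider inputs $x\in\mathbb R^d$, $d\ge2$, and labels $y\in\{-1,1\}$, with joint distribution $p_0(x)p_0(y|x)$. Let $\sigma(a)=1/(1+e^{-a})$ and $\ell(a)=\log(1+e^{-a})$. A predictor is a measurable function $f:\mathbb R^d\to\mathbb R$, which gives probability $\sigma(yf(x))$ to the label $y$. Its log-loss is $L(f)=E\,\ell(yf(x))$. The model consists of the predictors $x\mapsto\theta^\top x$, whose loss we write $L(\theta)$, and
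$$L^*=\inf_{\theta\in\mathbb R^d}L(\theta)\le\log2 .$$

**Misspecification** The conditional distribution $p_0(y|x)$ is arbitrary, and the infimum need not be attained. Since $\ell(-a)=\ell(a)+a$, any classifier $h:\mathbb R^d\to\{-1,1\}$, with mistake event $M=\{y\ne h(x)\}$, satisfies
$$\ell(yf)=\ell(hf)+1_M\,hf .\tag{1}$$
The labels thus enter the loss only through a term that is linear in $f$ and supported on the mistakes of $h$.

**Input distribution** We call $p_0(x)$ *well-behaved*, with constant $\kappa\ge1$, if for all orthonormal $u,v$ the pair $(u^\top x,v^\top x)$ has a density $p_{u,v}$ such that
$$p_{u,v}(z)\le\kappa e^{-\|z\|/\kappa}\ \text{ on }\mathbb R^2,\qquad p_{u,v}(z)\ge1/\kappa\ \text{ on }[-1/\kappa,1/\kappa]^2.\tag{2}$$
Conditions of this type are standard for halfspaces [11]. Some condition is necessary, since in general even noise-free halfspaces can require order $1/\delta$ labels for error $\delta$ [12].

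Isotropic log-concave distributions satisfy (2) with a universal $\kappa$. Indeed, their planar marginals are isotropic and log-concave, hence bounded above everywhere and bounded below on the disc of radius $1/9$, by universal constants [13, Theorem 5.14]. A low enough superlevel set is convex, contains this disc and has bounded area, so it is bounded. Log-concavity along rays then gives the exponential decay. Gaussian mixtures with bounded means, and covariance eigenvalues bounded above and below, also satisfy (2).

**Notation** The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. For a unit vector $u$ that is clear from the context,
$$t=u^\top x,\qquad x_\perp=x-tu,\qquad h=\operatorname{sign}t,\qquad M=\{y\ne h\},$$
with $\operatorname{sign}0=1$.

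## 3 Active learning set-up

The learner reads independent unlabeled points from $p_0(x)$ and may ask for their labels, which are drawn independently from $p_0(y|x)$. It returns a predictor $\hat f$. We call it an *$(\varepsilon,\delta)$-learner* for $p_0(x)$ if, for every $p_0(y|x)$, with probability at least $9/10$,
$$L(\hat f)\le(1+\varepsilon)L^*+\delta .\tag{3}$$
Here $\delta$ is an additive accuracy, which is needed because $L^*$ may be zero. The learner is not told $L^*$.

Our algorithm knows only $\kappa$, and decides whether to query each point when it reads it. Our lower bounds hold for more powerful learners, which know $p_0(x)$, may be randomized, and may query any points of $\mathbb R^d$ adaptively. Both results therefore apply to the pool-based setting of [1]. By *random sampling* we mean that the learner receives $n$ independent labeled pairs, and may use them in any way.

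## 4 Label complexity

Throughout this section, $p_0(x)$ satisfies (2).

### 4.1 Upper bound

**Theorem 1** *(proof in Appendix B) For all $0<\delta\le\varepsilon\le1$, there is an algorithm that is an $(\varepsilon,\delta)$-learner for every $p_0(x)$ satisfying (2), and that queries at most*
$$C\Big(\frac d\varepsilon+d\log\frac1\delta+\log^3\frac1\delta\Big)$$
*labels. It reads at most $C(d+\log^2(1/\delta))/\delta$ unlabeled points, and performs $O(d)$ operations on each.*

For a budget of $n\ge Cd$ labels, choosing $\varepsilon$ and $\delta$ accordingly gives, with probability $9/10$,
$$L(\hat f)-L^*\le C\,\frac dn\,L^*+2\exp\big(-c\min\{n/d,\ n^{1/3}\}\big).\tag{4}$$

For comparison, the maximum likelihood estimator on a random sample has worst-case excess loss $(d+B)/n$ up to logarithmic factors [14]. Here $B$ is the norm of the best parameter, and $1+B\asymp1/L^*$ by Lemma 2 below. Coreset methods give relative error guarantees for arbitrary data, but their size depends polynomially on a parameter that diverges as the data become separable [15]. For the zero-one loss under log-concave or spherical inputs, logarithmic label counts are known for a constant approximation factor [16, 17], and a factor $1+\varepsilon$ is known with a count that grows like $d/\varepsilon^2$ [18]. Those results do not estimate probabilities.

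### 4.2 Lower bound

**Theorem 2** *(proof in Appendix D) Let $p_0(x)$ be any distribution satisfying (2), and let $0<\delta\le\varepsilon\le c$. Every $(\varepsilon,\delta)$-learner for $p_0(x)$ that queries at most $n$ labels has*
$$n\gtrsim\frac d\varepsilon+d\log\frac1\delta+\log^3\frac1\delta .$$

Suppose that $\|x\|=O(\sqrt d)$ on the support of $p_0(x)$, as for a ball or a cube, and that queries come from a pool. The proofs of the first two terms then use only well-specified distributions. In this case misspecification costs at most a constant factor and an additive $\log^3(1/\delta)$ labels.

The third term is the cost of checking confident predictions. To reach loss $\delta$ on clean data, the log-odds must be of order $\log(1/\delta)$ on most of the space. Such confidence is harmful if labels are flipped at rate $1/\log^2(1/\delta)$ at some distance from the boundary. There are $\log(1/\delta)$ scales of distance, and each must be checked separately.

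### 4.3 Gain over random sampling

**Proposition 3** *(proof in Appendix C) Let $p_0(x)$ satisfy (2), let $\nu\in(0,1]$, and consider a learner that queries at most $n$ labels. There is a label distribution with $L^*\asymp\nu$ under which, with probability at least $1/4$,*
$$L(\hat f)-L^*\gtrsim\nu\min\{1,d/n\}.$$
*For a learner that uses random sampling, the right-hand side can be replaced by $\min\{\nu,d/n\}$.*

Taking $\nu$ to be a large multiple of $\delta$ shows that, for $\delta\le\varepsilon\le c$, random sampling needs $\Omega(d/\delta)$ labels to achieve (3). The number of unlabeled points in Theorem 1 is therefore also optimal when $d\ge\log^2(1/\delta)$.

Together with (4), Proposition 3 shows that the minimax excess loss among problems with $L^*\asymp\nu$ is of order $\nu d/n$, once $n\ge C(d\log(e/\nu)+\log^3(e/\nu))$. For $n\ge d/\nu$, random sampling cannot guarantee less than order $d/n$. This is a finite-sample, worst-case version for the log-loss of the inverse relation found in [9], with no assumption on the labels.

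### 4.4 Estimators within the model

**Proposition 4** *(proof in Appendix D) Let $p_0(x)$ satisfy (2), $\varepsilon\le1$ and $\delta\le c$. An $(\varepsilon,\delta)$-learner that always returns a predictor $\hat\theta^\top x$ needs $\Omega(1/\delta^2)$ labels.*

This covers the weighted likelihood estimators of [1, 2], however their sampling distributions, weights and penalties are chosen. It is in the spirit of [10]. The obstacle is that flipping a fraction $1/B^2$ of the labels is enough to change the best norm $B$; the same quantity appears in the sample size condition of [14]. Leaving the model is known to help in passive logistic regression [19], and in active classification through abstention [20].

## 5 Algorithm

The algorithm has three stages, each on fresh points:

1. It finds a direction $u$ with a perceptron that queries in a shrinking band. This is a batch variant of the methods of [16, 17].
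2. It finds the width $s$ of the zone in which predictions should be uncertain. The query probability is inversely proportional to the margin, as in [21, 22].
3. It fits a weighted likelihood in that zone, and then lowers the confidence of the fit.

The constants $C_1,C_T,\eta,\gamma,R,K,s_0,\varepsilon_0$ and the function $\mu(\cdot)$ depend only on $\kappa$, and are fixed in the appendix. We assume $\delta\le\varepsilon\le\varepsilon_0$, and set
$$\lambda=\frac1{2\kappa R},\qquad A=\frac{2K}\lambda,\qquad H=A\log\frac1\delta .$$
Theorem 1 follows by running the algorithm with $(c\varepsilon,c\delta)$ and capping the number of queries.

**Direction** Let $m=\lceil C_1(d+\log(1/\delta))\rceil$ and $a_j=\sqrt2(1-\gamma)^j$, and let $J$ be the first index with $a_J\le\delta$. Label $m$ random points, and let $u_0$ be the direction of $\sum_iy_ix_i$. For $j=0,\dots,J-1$, read $\lceil m/a_j\rceil$ points and query those with $|u_j^\top x|\le a_j$. Let $\hat g_j$ be the average, over all points read, of
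$$X=1\{|t|\le a_j\}\,1_M\,y\,x_\perp ,$$
computed with $u=u_j$. Set $u_{j+1}=(u_j+\eta\hat g_j)/\|u_j+\eta\hat g_j\|$. From now on, $u=u_J$.

**Scale** Read $N_2=\lceil C_TH^2/\delta\rceil$ points, and query each with probability $\delta/\max\{|t|,\delta\}$. With $T^2=N_2\delta$, set
$$s^2=\delta^2+\frac1{T^2}\sum_{i\text{ queried},\ y_i\ne h(x_i)}t_i^2 .$$

**Local fit** We use projected stochastic gradient descent with $N$ steps and modulus $\mu$. Its iterates are $\beta_i=\operatorname{proj}\big(\beta_{i-1}-\frac2{\mu(i+1)}G_i\big)$, where $G_i$ is a gradient estimate, and its output is $\frac2{N(N+1)}\sum_{i=1}^Ni\beta_{i-1}$.

If $s>s_0$, the data are noisy and we revert to random sampling. We minimize $L(\theta)$ on $\{\|\theta\|\le R/s_0\}$ by this method, with modulus $\mu(R/s_0)$ and $\lceil Cd/\varepsilon\rceil$ labeled points, and return the result.

Otherwise, let $\bar\varepsilon=\min\{\varepsilon_0,\max\{\varepsilon,\delta/s\}\}$ and define
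$$z=(z_1,x_\perp)\ \text{ with }z_1=t/s,\qquad\omega=(1+|z_1|)^2,\qquad\mathcal N=\{|z_1|\le A\log(1/\bar\varepsilon)\}.$$
We minimize $F(\beta)=s^{-1}E[1_{\mathcal N}\,\ell(y\beta^\top z)]$ on $\mathcal C=\{\|\beta\|\le R,\ \beta_1\ge1/K\}$, with modulus $\mu=\mu(R)$ and $N_3=\lceil200d/(\mu\bar\varepsilon s)\rceil$ steps. Each step reads a point and queries it with probability $1_{\mathcal N}/\omega$. It uses the importance-weighted gradient $G=-(\omega/s)\,\sigma(-y\beta^\top z)\,yz$ if the point is queried, and $G=0$ otherwise. From the output $\hat\beta$, we return
$$\hat f(x)=\begin{cases}\hat\beta^\top z-\bar\varepsilon\,\omega^3h&\text{on }\mathcal N,\\[2pt]h\min\{|z_1|,H\}/(2K)&\text{elsewhere.}\end{cases}\tag{5}$$

**Role of the correction** The variance of $G$ is large when $h$ makes many mistakes where the query probability is small, and nothing rules this out under misspecification. By (1), however, lowering the confidence by $\bar\varepsilon\omega^3$ reduces the mistake term by exactly $\bar\varepsilon\omega^3$ on each mistake. This saving cancels the extra estimation error, whatever the mistakes are. Its own cost is only $O(\bar\varepsilon s)$, because $\ell(hf)$ decays exponentially with the margin. Using a small bias to offset the variance of importance weights is a familiar idea in bandit problems [23].

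The algorithm need not find the norm of the best parameter. Either $1/s$ has the right order, or the clipped predictor already competes with the whole model.

## 6 Conclusion

For logistic regression without intercept and with well-behaved inputs, active learning gives exponential savings in log-loss under arbitrary misspecification, and we have determined its label complexity up to constants. Choosing sampling distributions and weights is not enough to obtain these savings: the final predictor must also leave the model. We have not optimized the constants or the dependence on the confidence level. Intercepts with unbalanced classes, softmax regression and kernels remain open. The identity (1) has an analogue in every generalized linear model, which suggests trying the same correction there.

## A Preliminary estimates

For a unit vector $u$, let $Q(u)=E[1_M|t|]=E(-yt)_+$. By (1), for $B\ge0$,
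$$L(Bu)=E\,\ell(B|t|)+B\,Q(u).\tag{6}$$

**Lemma 1** *Let $u,u',v$ be unit vectors with $v\perp u$, and let $\varphi\ge0$ be a measurable function on $\mathbb R$.*

*(a) $E[\varphi(t)e^{|v^\top x|/(2\kappa)}]\lesssim\int\varphi$. Hence $E[\varphi(t)|v^\top x|^k]\lesssim\int\varphi$ for $0\le k\le4$, and $E[\varphi(t)\|x_\perp\|^{2k}]\lesssim d^k\int\varphi$ for $k=1,2$.*

*(b) $P(a/2<|t|\le a)\asymp a$ for $a\le1/\kappa$. Moreover $E|t|\asymp1$, $Et^2\lesssim1$, and $E\,\ell(B|t|)\asymp1/(1+B)$ for $B\ge0$.*

*(c) $P(\operatorname{sign}u^\top x\ne\operatorname{sign}u'^\top x)\gtrsim\|u-u'\|$.*

*(d) $Q(u')\le2Q(u)+C\|u-u'\|^2$.*

**Proof** For (a), integrate $p_{u,v}(z)\le\kappa e^{-|z_2|/\kappa}$. Then sum over an orthonormal basis $(v_i)$ of $u^\perp$, using $\|x_\perp\|^4\le d\sum_i(v_i^\top x)^4$.

Part (b) follows by integrating the two bounds in (2). For the last lower bound, restrict to $|t|\le1/(\kappa(1+B))$.

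In (c), the event is a double wedge of angle at least $\|u-u'\|$ in a plane containing $u$ and $u'$. Intersect it with the disc of radius $1/\kappa$.

For (d), let $w=u'-u$. Pointwise,
$$(-yu'^\top x)_+\le2(-yt)_++(|w^\top x|-|t|)_+ .$$
If $\|w\|\ge1/2$, the last term has mean $\lesssim\|w\|\lesssim\|w\|^2$. Otherwise it is at most $(\|w\||v^\top x|-|t|/2)_+$ for some unit $v\perp u$. Integrating first in $t$ bounds its mean by $\int2\|w\|^2z_2^2\,\kappa e^{-|z_2|/\kappa}dz_2\lesssim\|w\|^2$. ∎

**Lemma 2** *Let $\delta\le1$, and let $\theta^*=Bu^*$, with $\|u^*\|=1$ and $B\ge0$, minimize $L$ on the ball of radius $1/\delta$. Let $\Lambda=1/(1+B)\ge\delta/2$. Then*
$$L(\theta^*)\le L^*+C\delta,\qquad L(\theta^*)\asymp\Lambda,\qquad Q(u^*)\lesssim\Lambda^2,\qquad P(y\ne\operatorname{sign}u^{*\top}x)\lesssim\Lambda .$$

**Proof** By (6), shrinking a longer vector to norm $1/\delta$ increases its loss by at most $E\,\ell(|t|/\delta)\lesssim\delta$. Equation (6) also gives $L(\theta^*)\gtrsim\Lambda$. The other bounds are trivial if $B\le1$.

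If $B>1$, the derivative of $b\mapsto L(bu^*)$ at $B$ is nonpositive. With $t=u^{*\top}x$, this gives $Q(u^*)\le E[|t|\sigma(-B|t|)]\lesssim B^{-2}$. Then $L(\theta^*)\lesssim\Lambda$ by (6). The last bound follows because each misclassified point costs at least $\log2$. ∎

**Lemma 3** *For each $R\ge1$ there is $\mu(R)>0$, depending only on $R$ and $\kappa$, with the following property. For every unit $u$, $s\in(0,1]$ and $\|\beta\|\le R$, with $z=(t/s,x_\perp)\in\mathbb R\times u^\perp$,*
$$s^{-1}E\big[1\{|z_1|\le1\}\,\sigma'(\beta^\top z)\,zz^\top\big]\succeq\mu(R)\,I .$$

**Proof** Write $\beta=(\beta_1,w)$, and fix a unit direction $e=(e_1,e_2v)$ with $v$ a unit vector of $u^\perp$. Under the measure $P/s$, the pair $(z_1,v^\top x)$ has density at least $1/\kappa$ on the disc of radius $1/\kappa$. The part of this disc where $|e^\top z|\ge1/(2\kappa)$ has area at least $\kappa^{-2}$, hence measure at least $\kappa^{-3}$.

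By Lemma 1(a), the event $\{|z_1|\le1,\ |w^\top x|>b\}$ has measure $\lesssim R^2/b^2$. This is at most $\kappa^{-3}/2$ when $b$ is a large multiple of $R$. On what remains, $|\beta^\top z|\le R+b$. We may take $\mu(R)=\sigma'(R+b)/(8\kappa^5)$. ∎

## B Proof of Theorem 1

Let $\theta^*,u^*,B,\Lambda$ be as in Lemma 2. The proof has four steps: (1) the direction, (2) the scale, (3) the local fit, and (4) the comparison with $\theta^*$.

The constants in (7) and (8) below, and $R$, do not depend on $K$, $s_0$ or $H$. They determine $s_0$ and $K$ in Step 4. We choose $\varepsilon_0\le1/e$ last, so that $r(1+A\log(1/r))^6\le1$ for all $0<r\le\varepsilon_0$. Constants that may depend on $K$ are written $C_K$.

### B.1 Step 1: direction

We show that, with probability at least $0.98$,
$$\|u_J-u^*\|\lesssim\Lambda .\tag{7}$$

**Sampling error** Fix a round $j$, condition on the past, and drop the index $j$. Let $N=\lceil m/a\rceil$, $g=EX$, $\xi=\hat g-g$, and let $\Sigma$ be the covariance of $X$. Lemma 1(a) gives
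$$\|g\|\lesssim a,\qquad\Sigma\preceq Ca\,I,\qquad E\|X\|^4\lesssim d^2a .$$
Thus $E\|\xi\|^2\lesssim da^2/m$. Expand $\|\xi\|^2$ into squared norms and inner products of the centered summands. Distinct terms are uncorrelated, so
$$\operatorname{var}\|\xi\|^2\le\frac{E\|X-g\|^4}{N^3}+\frac{2\operatorname{tr}\Sigma^2}{N^2}\lesssim a^4\Big(\frac{d^2}{m^3}+\frac d{m^2}\Big)\lesssim\frac{a^4}m .$$

Let $c_1=1/(72\kappa^4)$. For $C_1$ large, Chebyshev's inequality gives $P(\|\xi\|>c_1a)\lesssim1/m$. The constant $\gamma$ chosen below does not depend on $C_1$, and $J\lesssim\log(1/\delta)$. So for $C_1$ large, with probability at least $0.99$, we have $\|\xi_j\|\le c_1a_j$ in all rounds.

We work on this event. Then $\|\hat g_j\|\le C_2a_j$, where $C_2\ge1$ does not depend on $C_1$, $\eta$ or $\gamma$. Set $\eta=c_1/(3C_2^2)$ and $\gamma=\eta c_1/6$. Both $\eta C_2$ and $\gamma$ are at most $1/4$.

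Since $\hat g_j\perp u_j$, the normalization is a projection onto the unit ball. Therefore $\|u_{j+1}-u_j\|\le a_j/4$, and
$$\|u_{j+1}-u^*\|^2\le\|u_j-u^*\|^2-2\eta\,u^{*\top}\hat g_j+\eta^2C_2^2a_j^2 .$$

**Contraction** We claim that, for a large enough constant $C_3$, if $\|u_j-u^*\|\le a_j$ and $a_j\ge C_3\Lambda$, then $\|u_{j+1}-u^*\|\le a_{j+1}$. This is clear when $\|u_j-u^*\|\le a_j/2$.

Otherwise, drop the index again and write $u^*=u\cos\phi+v\sin\phi$, with $v\perp u$ a unit vector. Since $a/2\le\|u-u^*\|\le\sqrt2$, we have $\phi\le\pi/2$ and $\sin\phi\ge a/3$.

Let $g^\circ$ be the value of $g$ for the labels $y^\circ=\operatorname{sign}u^{*\top}x$. Wherever $y^\circ\ne h$, we have $y^\circ v^\top x\ge0$. Moreover $y^\circ\ne h$ on the rectangle
$$-a/(6\kappa)<t<0,\qquad1/(2\kappa)\le v^\top x\le1/\kappa .$$
By (2), $v^\top g^\circ\ge a/(24\kappa^4)=3c_1a$.

Since $1_My=(y-h)/2$, the Cauchy–Schwarz inequality and Lemmas 1(a) and 2 give
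$$|v^\top(g-g^\circ)|\le E\big[1\{y\ne y^\circ\}\,1\{|t|\le a\}\,|v^\top x|\big]\lesssim\sqrt{\Lambda a}.$$
This is at most $c_1a$ if $C_3$ is large. Hence $v^\top\hat g\ge c_1a$ and $u^{*\top}\hat g\ge c_1a^2/3$. We obtain
$$\|u_{j+1}-u^*\|^2\le a^2(1-\eta c_1/3)\le(1-\gamma)^2a^2,$$
which proves the claim.

**Start and end** If $\Lambda$ exceeds a small constant, (7) is trivial. Otherwise $E[yu^{*\top}x]=E|u^{*\top}x|-2Q(u^*)\gtrsim1$. For $C_1$ large, Chebyshev's inequality then gives $u_0^\top u^*\ge0$, that is $\|u_0-u^*\|\le a_0$, with probability at least $0.99$.

Let $j$ be the first index such that $a_j<C_3\Lambda$ or $j=J$. By induction, $\|u_j-u^*\|\le a_j\lesssim\Lambda$. The remaining rounds move the iterate by at most $a_j/(4\gamma)$ in total. This proves (7).

### B.2 Step 2: scale

Fix $u=u_J$ satisfying (7). By Lemmas 1(d) and 2, $Q(u)\lesssim\Lambda^2$. We show that, for any $H\ge1$, with probability at least $0.98$,
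$$\delta\le s\lesssim\Lambda\qquad\text{and}\qquad E\big[1_M\min\{|t|/s,H\}\big]\le Cs+\tfrac12L(\theta^*).\tag{8}$$
Here and below, expectations involving $s$, $\hat\beta$ or $\hat f$ are over a fresh pair $(x,y)$.

Let $\tau=\max\{|t|,\delta\}$. The variable $s^2-\delta^2$ has mean $E[1_Mt^2/\tau]\le Q(u)$. By Markov's inequality, $s^2\le\delta^2+100Q(u)\lesssim\Lambda^2$ with probability at least $0.99$.

Next let $\Phi(r)=E[1_M\min\{t^2,r^2\}/\tau]$. We claim that, with probability at least $0.99$,
$$\Phi(sT)\le400s^2 .\tag{9}$$
The function $\Phi(r)/r^2$ is continuous and nonincreasing, and tends to zero. If it never exceeds $400/T^2$, then (9) holds. Otherwise choose $r>0$ with $\Phi(r)=400r^2/T^2$, and consider
$$\hat\Phi=\frac1{T^2}\sum_{i\text{ queried},\ y_i\ne h(x_i)}\min\{t_i^2,r^2\}\le s^2 .$$
This is a sum of independent terms in $[0,r^2/T^2]$, with mean $\Phi(r)$. Its variance is thus at most $\Phi(r)^2/400$, and $\hat\Phi\ge\Phi(r)/2$ with probability at least $0.99$. In that case $sT\ge r$, and (9) follows by monotonicity.

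We now split the expectation in (8) into three regions, noting that $T\ge1$ and that $\tau=|t|$ when $|t|>s$.

- The region $|t|\le s$ contributes at most $P(|t|\le s)\lesssim s$.
- The region $s<|t|\le sT$ contributes at most $\Phi(sT)/s\le400s$.
- On the region $|t|>sT$, (9) gives $E[1_M1\{|t|>sT\}/|t|]\le400/T^2$. By the Cauchy–Schwarz inequality, $P(M,\,|t|>sT)\le20\sqrt{Q(u)}/T$. This region contributes at most $20\sqrt{Q(u)/C_T}$.

Since $\sqrt{Q(u)}\lesssim\Lambda\lesssim L(\theta^*)$, the last contribution is at most $L(\theta^*)/2$ for $C_T$ large. This proves (8).

By (7) and (8), we can fix a constant $R\ge1$ such that
$$sB+B\|u-u^*\|\le R .\tag{10}$$

### B.3 Step 3: local fit

Fix $u$ and $s$ satisfying (7) and (8). We use the following result of [24]. Let a function be $\mu$-strongly convex on a closed convex set, and let the gradient estimates be conditionally unbiased, with second moments at most $\Gamma^2$. Then the output of the method of Section 5 after $N$ steps has expected suboptimality at most $2\Gamma^2/(\mu(N+1))$.

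**The case $s>s_0$** By (10), $\theta^*$ lies in the ball of radius $R/s_0$. Lemma 3 with $s=1$ shows that $L$ is $\mu(R/s_0)$-strongly convex there, and we may take $\Gamma^2=E\|x\|^2\lesssim d$. With probability at least $0.99$, we get $L(\hat f)\le L(\theta^*)+\varepsilon$. Since $L(\theta^*)\gtrsim s>s_0$, this gives $L(\hat f)\le(1+C\varepsilon)L(\theta^*)$.

From now on, $s\le s_0\le1$.

**An envelope** For $w\in u^\perp$ with $\|w\|\le R$, let $\psi_w=\exp(\lambda|w^\top x|-|z_1|/A)$. By Lemma 1(a),
$$E[\omega^3\psi_w]\le C_Ks,\qquad E[1_{\mathcal N^c}\psi_w]\le C_K\bar\varepsilon s .\tag{11}$$
For $\beta=(\beta_1,w)\in\mathcal C$ we have $h\beta^\top z\ge|z_1|/K-|w^\top x|$, and so
$$\exp\big(\lambda(|z_1|/(2K)-h\beta^\top z)\big)\le\psi_w .\tag{12}$$
Because $\sigma(a)\le e^{\lambda a}$ for all real $a$, it follows that $\sigma(-h\beta^\top z)\le\psi_w$ and $\sigma(1-h\beta^\top z)\le e\,\psi_w$.

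**Estimation error** Define
$$W=s^{-1}E[1_{\mathcal N}1_M\,\omega^3].$$
This quantity may be large, and we will not need to bound it.

The estimate $G$ is unbiased for $\nabla F(\beta)$, and
$$E\|G\|^2=s^{-2}E\big[1_{\mathcal N}\,\omega\|z\|^2\,\sigma(-y\beta^\top z)^2\big].$$
We have $\sigma(-y\beta^\top z)^2\le\min\{1,\,1_M+\psi_w\}$. By the inequality of arithmetic and geometric means, and $d\ge2$,
$$\omega\|z\|^2\le\omega^2+\omega\|x_\perp\|^2\le d\,\omega^3+\frac{\|x_\perp\|^4}{d\,\omega}.$$
The last term has mean $\lesssim ds$ by Lemma 1(a). With (11), this gives $E\|G\|^2\le(d/s)(W+C_K)$ for every $\beta\in\mathcal C$.

Since $\mathcal N\supset\{|z_1|\le1\}$, Lemma 3 shows that $F$ is $\mu(R)$-strongly convex on $\mathcal C$. By the choice of $N_3$ and Markov's inequality, with probability at least $0.99$,
$$F(\hat\beta)\le\min_{\mathcal C}F+\bar\varepsilon W+C_K\bar\varepsilon .\tag{13}$$

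**Cancellation** Write $\hat\beta=(\hat\beta_1,\hat w)$. On $\mathcal N$, equations (1) and (5) give
$$\ell(y\hat f)-\ell(y\hat\beta^\top z)=\big[\ell(h\hat\beta^\top z-\bar\varepsilon\omega^3)-\ell(h\hat\beta^\top z)\big]-\bar\varepsilon\,\omega^31_M .$$
By the choice of $\varepsilon_0$, we have $\bar\varepsilon\omega^3\le1$ on $\mathcal N$. The bracket is therefore at most $\bar\varepsilon\omega^3\sigma(1-h\hat\beta^\top z)\le e\,\bar\varepsilon\omega^3\psi_{\hat w}$. Taking expectations, and using (11) and then (13),
$$E[1_{\mathcal N}\,\ell(y\hat f)]\le sF(\hat\beta)+C_K\bar\varepsilon s-\bar\varepsilon sW\le s\min_{\mathcal C}F+C_K\bar\varepsilon s .$$
The two terms in $W$ have canceled.

Outside $\mathcal N$, let $b=\min\{|z_1|,H\}/(2K)$. Then $\ell(y\hat f)=\ell(b)+1_Mb$, and $\ell(b)\le e^{-b}\le\psi_0+\delta$. Using (11) again, we conclude that
$$L(\hat f)\le\Delta+C_K\bar\varepsilon s+\delta,\qquad\text{where }\Delta=s\min_{\mathcal C}F+E[1_{\mathcal N^c}1_M\,b].\tag{14}$$

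### B.4 Step 4: comparison with the best parameter

We show that $\Delta\le L(\theta^*)+C_K\bar\varepsilon s$.

First take $\beta=(1,0)\in\mathcal C$. Since $\bar\varepsilon\ge\delta$, we have $|z_1|\le H$ on $\mathcal N$. By (1) and (8),
$$\Delta\le E\,\ell(|z_1|)+E[1_M\min\{|z_1|,H\}]\le C_4s+\tfrac12L(\theta^*),$$
where $C_4$ does not depend on $K$ or $s_0$. If $C_4s\le L(\theta^*)/2$, we are done.

Otherwise $\Lambda\le C_5s$, where $C_5\ge1$ does not depend on $K$ or $s_0$. Choose $s_0\le1$ so small that $\Lambda\le C_5s_0$ and (7) imply $\Lambda\le1/2$ and $u^\top u^*\ge1/2$. Choose $K=4C_5$.

We have $\theta^{*\top}x=\beta^{*\top}z$ for $\beta^*=(sB\,u^\top u^*,w^*)$, where $w^*$ is the projection of $\theta^*$ on $u^\perp$. By (10), $\|\beta^*\|\le R$. Since $B\ge1/(2\Lambda)$, we also have $\beta_1^*\ge s/(4\Lambda)\ge1/K$. Thus $\beta^*\in\mathcal C$. By (1), (12) and $a_+\le e^{\lambda a}/\lambda$,
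$$1_Mb\le1_Mh\beta^{*\top}z+(b-h\beta^{*\top}z)_+\le\ell(y\theta^{*\top}x)+\psi_{w^*}/\lambda .$$
Integrate this over $\mathcal N^c$, add $sF(\beta^*)$, and use (11). This gives the claimed bound on $\Delta$.

Now $\bar\varepsilon s\le\varepsilon s+\delta$ and $s\lesssim L(\theta^*)$. By (14) and Lemma 2, both branches of the algorithm satisfy
$$L(\hat f)\le(1+C\varepsilon)L^*+C\delta ,$$
with total failure probability at most $0.05$. Replacing $(\varepsilon,\delta)$ by $(c\varepsilon,c\delta)$ gives (3).

**Resources** The following bounds come from Lemma 1(a), and hold whether or not the earlier stages succeed.

- The first stage reads $\lesssim m/\delta$ points, and queries $\lesssim mJ\lesssim(d+\log(1/\delta))\log(1/\delta)$ in expectation.
- The second reads $N_2\lesssim\log^2(1/\delta)/\delta$ points, and queries $T^2E[1/\tau]\lesssim\log^3(1/\delta)$ in expectation.
- If $s>s_0$, the third reads and queries $\lesssim d/\varepsilon$ points. Otherwise it reads $N_3\lesssim d/\delta$ points, since $\bar\varepsilon s\ge\varepsilon_0\delta$, and queries at most $N_3E[1/\omega]\lesssim N_3s\lesssim d/\varepsilon$ in expectation.

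Stop and return $0$ if the number of queries would exceed 100 times the resulting bound on its mean. This adds at most $0.01$ to the failure probability. Each point costs $O(d)$ operations, since projecting on $\mathcal C$ reduces to a planar problem in $(\beta_1,\|w\|)$. ∎

## C Proof of Proposition 3

We use Assouad's method [25]. The perturbation is truncated, so that queries of very large norm give no advantage.

Let $t=x_1$, $x_\perp=(x_2,\dots,x_d)$ and $k=d-1$. Let $\rho\in(0,1]$, and let $D\ge1$ be a constant. For $w\in\{\pm k^{-1/2}\}^k$, define $p_0(1|x)=\sigma(f_w(x))$ with
$$f_w(x)=t/\nu+\rho\,w^\top x_\perp\,1\{\|x_\perp\|^2\le Dk\}.$$
The Kullback–Leibler divergence between Bernoulli laws with log-odds $a$ and $a'$ is at most $\frac12(a-a')^2$ times the maximum of $\sigma'$ between $a$ and $a'$. Let $\alpha=1/(8\kappa)$ and $\varphi(t)=e^{-\alpha|t|/\nu}$. Then $\sigma'(a)\le e^{-\alpha|a|}$ and $\int\varphi\lesssim\nu$.

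**Best loss in the model** Compare $f_w$ with the parameter $(1/\nu,\rho w)$. By the Cauchy–Schwarz inequality, Markov's inequality and Lemma 1(a),
$$0\le L^*-L(f_w)\le\rho^2E\big[\varphi(t)(w^\top x_\perp)^2e^{\alpha|w^\top x_\perp|}1\{\|x_\perp\|^2>Dk\}\big]\le\frac{C\nu\rho^2}{\sqrt D},\tag{15}$$
with $C$ independent of $D$.

The entropy of a Bernoulli law with log-odds $a$ lies between $\ell(|a|)$ and $2e^{-\alpha|a|}$. The upper bound and Lemma 1(a) give $L(f_w)\lesssim\nu$. The lower bound, on $\{|t|\le\nu/\kappa,\ |w^\top x_\perp|\le1/\kappa\}$, gives $L(f_w)\gtrsim\nu$. Hence $L^*\asymp\nu$.

**Separation** Let $w\ne w'$ and $v=(w-w')/\|w-w'\|$. The event $\{|t|\le\nu/\kappa,\ 1/(2\kappa)\le|v^\top x_\perp|\le1/\kappa\}$ has probability at least $2\nu/\kappa^3$. Remove the part where one of $\|x_\perp\|^2/k$, $(w^\top x_\perp)^2$ and $(w'^\top x_\perp)^2$ exceeds a constant $D_0$. By Lemma 1(a), this part has probability at most $\nu/\kappa^3$ if $D_0$ is large.

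For $D\ge D_0$, on what remains, $f_w$ and $f_{w'}$ are bounded by $1+\sqrt{D_0}$ and differ by at least $\rho\|w-w'\|/(2\kappa)$. Thus
$$E\big(\sigma(f_w)-\sigma(f_{w'})\big)^2\ge c_2\,\nu\rho^2\|w-w'\|^2,$$
with $c_2$ independent of $D$.

Let $\hat w$ minimize $E(\sigma(\hat f)-\sigma(f_{w'}))^2$ over $w'$. Under $w$, Pinsker's inequality and the triangle inequality give
$$L(\hat f)-L(f_w)\ge2E\big(\sigma(\hat f)-\sigma(f_w)\big)^2\ge\tfrac12c_2\,\nu\rho^2\|\hat w-w\|^2 .$$
Fix $D\ge D_0$ so that the right-hand side of (15) is at most $c_2\nu\rho^2/4$. If $\hat w$ and $w$ differ in at least a quarter of their coordinates, then $\|\hat w-w\|\ge1$, and
$$L(\hat f)-L^*\ge c_2\,\nu\rho^2/4 .\tag{16}$$

**Information** Let $P_w$ be the law of the learner's whole run, and let $w^{(i)}$ be $w$ with its $i$-th sign flipped. At every $x\in\mathbb R^d$, we have $\sum_i(f_w-f_{w^{(i)}})^2\le4\rho^2D$. For any adaptive learner, the chain rule therefore gives
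$$\sum_i\mathrm{KL}(P_w\|P_{w^{(i)}})\le n\rho^2D/2 .$$
Under random sampling, the same sum is at most
$$\frac{2n\rho^2}k\sum_iE\big[\varphi(t)\,x_{i+1}^2\,e^{\alpha|w^\top x_\perp|}\,e^{\alpha|w^{(i)\top}x_\perp|}\big]\lesssim n\rho^2\nu ,$$
by Hölder's inequality with exponents $2,4,4$ and Lemma 1(a).

Take $\rho^2=c\min\{1,d/n\}$ in the first case, and $\rho^2=c\min\{1,d/(n\nu)\}$ in the second. For $c$ small, the divergence averaged over $i$ is at most $0.02$. By Pinsker's inequality, the average total variation distance is at most $0.1$.

For $w$ uniform, the expected fraction of wrong signs in $\hat w$ is then at least $0.45$. This fraction is at least $1/4$ with probability at least $(0.45-0.25)/0.75>1/4$. So (16) holds with probability at least $1/4$ under some $w$, which proves both claims. ∎

## D Proofs of Theorem 2 and Proposition 4

For Theorem 2, it is enough to prove each of the three terms separately.

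### D.1 The terms $d/\varepsilon$ and $d\log(1/\delta)$

Proposition 3 with $\nu=1$ gives $\min\{1,d/n\}\lesssim\varepsilon L^*+\delta\le2\varepsilon$. For $\varepsilon$ small, this means $n\gtrsim d/\varepsilon$.

The second term follows from a counting argument as in [26]. Consider the well-specified distributions $p_0(1|x)=\sigma(u^\top x/\delta)$, for which $L^*\lesssim\delta$. If (3) holds, then $\operatorname{sign}\hat f$ and $\operatorname{sign}u^\top x$ both have error rate $\lesssim\delta$, so they disagree with probability $\lesssim\delta$.

The unit sphere contains at least $(C'\delta)^{-(d-1)}$ points at pairwise distance at least $C'\delta$. For $C'$ large, Lemma 1(c) shows that a given $\hat f$ satisfies (3) for at most one of them. Once its internal randomness is fixed, the learner has at most $2^n$ possible outputs. Hence $2^n\ge0.9\,(C'\delta)^{-(d-1)}$, and $n\gtrsim d\log(1/\delta)$ for $\delta$ small.

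### D.2 Rare label flips

Fix a unit vector $u$. Let $P_0$ be the label distribution $y=h(x)$, with loss $L_0$. Its best loss in the model is zero, so under $P_0$ an $(\varepsilon,\delta)$-learner has $L_0(\hat f)\le\delta$ with probability at least $0.9$.

For a set $S$ and $p\in(0,1)$, let $P_{S,p}$ flip the label with probability $p$ when $x\in S$. By (1), and by optimizing $B$ in (6), its loss and its best loss satisfy
$$L_{S,p}(f)=L_0(f)+p\,E[1_Shf],\qquad L^*_{S,p}\lesssim\sqrt{p\,E[1_S|t|]}.\tag{17}$$
The first expectation is well defined when $L_0(f)\le\delta$, since then $E(-hf)_+\le\delta$.

Suppose that, under $P_0$, the expected number of queries in $S$ is at most $1/(2p)$. Couple the runs under $P_0$ and $P_{S,p}$ so that they agree until the first flip. A flip occurs with probability at most $1/2$. Hence
$$L_0(\hat f)\le\delta\quad\text{with probability at least }0.4\text{ under }P_{S,p}.\tag{18}$$

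### D.3 The term $\log^3(1/\delta)$

Let $l=\log(1/\delta)$, with $\delta$ small. Consider the shells $S=\{a/2<|t|\le a\}$, where $a\in[\sqrt\delta,1/\kappa]$ is a power of two. They are disjoint, there are $\gtrsim l$ of them, and $P(S)\asymp a$.

If $L_0(f)\le\delta$, Jensen's inequality gives $\ell(E[hf\,|\,S])\le\delta/P(S)\lesssim\sqrt\delta$, so that $E[hf\,|\,S]\ge l/3$. Take $p=(C'/l)^2$, for a large constant $C'$. By (17),
$$L_{S,p}(f)\ge c\,C'^2a/l,\qquad L^*_{S,p}\le C\,C'a/l,$$
with $c$ and $C$ independent of $C'$. Moreover $\delta\le a\sqrt\delta\le a/l$.

For $C'$ large, every $f$ with $L_0(f)\le\delta$ therefore has $L_{S,p}(f)>2L^*_{S,p}+\delta$, and (18) would contradict (3). So under $P_0$, each shell receives more than $1/(2p)\gtrsim l^2$ queries in expectation. Summing over the shells gives $n\gtrsim l^3$. This completes the proof of Theorem 2. ∎

### D.4 Proof of Proposition 4

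Take $S=\mathbb R^d$. If $L_0(\theta)\le\delta$, then $E\,\ell(|\theta^\top x|)\le\delta$, so $\|\theta\|\gtrsim1/\delta$ by Lemma 1(b), for $\delta$ small. It follows that
$$E[h\,\theta^\top x]=E|\theta^\top x|-2E(-h\,\theta^\top x)_+\gtrsim1/\delta .$$
With $p=(C'\delta)^2$, equation (17) gives $L_{S,p}(\theta)\ge c\,C'^2\delta$ and $L^*_{S,p}\le C\,C'\delta$. For $C'$ large, (18) would again contradict (3). Hence the learner needs more than $1/(2p)\gtrsim1/\delta^2$ labels. ∎
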